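# A Paired Cross-Moment Approach for Causal Effect Estimation under Arbitrary Treatment Assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the effect of a treatment on an outcome when their latent confounder is seen only through one noisy proxy. Kivva, Salehkaleybar and Kiyavash identified this effect in linear structural causal models (SCMs) with independent noises and a non-Gaussian confounder. We allow an arbitrary treatment mechanism, a nonparametric dose-response curve, and outcome noise that is heteroskedastic and dependent on the proxy noise. For two independent units, the sum of the proxies turns out to be a valid instrument for their difference. Under a mild regularity condition this yields an exact criterion: the effect is identifiable if and only if the confounder is not a nonconstant admissible function of the treatment plus independent noise. For bounded treatments with overlap and light-tailed confounders, Gaussian ones included, there are no exceptions. A single least-squares estimator attains the minimax rate $1/(\kappa\sqrt n)$ at instrument strength $\kappa$. It also attains the minimax rate $(\log\log n/\log n)^{1-1/p}$ under overlap and confounder tails $e^{-|u|^p}$, with no assumption on strength. We extend identification to one proxy for an unknown number of confounders.

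## 1 Introduction

Observational studies rarely record every common cause of a treatment $D$ and an outcome $Y$. They often record a proxy $Z$ of the missing cause $U$, such as the outcome before treatment. Difference-in-differences (DiD) uses such a proxy, but it needs $U$ to act equally on $Z$ and $Y$. Other standard methods need a second proxy or a known error mechanism (Kuroki and Pearl, 2014; Miao et al., 2018).

Kivva et al. (2023) showed that one proxy with an unknown error law suffices when all assignments are linear, all noises are independent, and $U$ is non-Gaussian. Tramontano et al. (2025) extended this, for generic parameters, to several confounders and an edge from $Z$ to $D$. Both results take $D$ to be a sum of independent terms. A sum of two nonconstant independent variables takes at least three values, so these models exclude a confounded binary treatment with overlap, the basic case in DiD. They also exclude heteroskedastic outcomes and effects that vary across units.

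In this paper we remove these restrictions and find the condition that replaces non-Gaussianity. We make the following contributions.

- We derive a linear moment equation for the effect that holds under every treatment mechanism. It determines the effect unless the dependence between $U$ and $D$ is *reversible* (Theorem 1). For a scalar proxy, no method identifies the effect in the reversible case (Theorem 2).
- With a linear treatment equation, first moments suffice, and either the confounder or the treatment noise may supply the non-Gaussianity (Corollary 1). With a bounded treatment, overlap and light tails, the effect is always identifiable (Corollary 2).
- We give an estimator with matching upper and lower error bounds, both with and without a lower bound on instrument strength (Theorems 3 and 4).
- We identify the effect from one scalar proxy with an unknown number of confounders, which may act nonlinearly on the outcome (Theorem 5).

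Section 2 fixes notation and recalls the cross-moment result. Section 3 contains the method and its guarantees. Section 4 discusses earlier work, Section 5 works through a binary example, and Section 6 concludes. All proofs are in Appendix A.

## 2 Preliminaries and Notations

We write $\varphi_X$ for the characteristic function of $X$ and $\perp$ for independence. The exogenous noises of an SCM are mutually independent. Only $(Z,D,Y)$ is observed. Subscripts $1$ and $2$ refer to two independent units from the same SCM.

### 2.1 The Cross-Moment Result

Kivva et al. (2023) consider the linear SCM
$$U:=\epsilon_u,\quad Z:=\alpha_zU+\epsilon_z,\quad D:=\alpha_dU+\epsilon_d,\quad Y:=\beta D+\gamma U+\epsilon_y, \tag{1}$$
with $\alpha_z\ne0$ and $\epsilon_d$ nonconstant. They recover $\alpha_d/\alpha_z$, and from it $\beta$, when $U$ has all moments and these are not the moments of a Gaussian law. This covers every non-Gaussian $U$ with a finite exponential moment. They also show that $\beta$ is not identifiable in nondegenerate jointly Gaussian models.

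## 3 Methodology: Paired Cross-Moment Algorithm

We work with SCMs of the form
$$
\begin{aligned}
U&:=\epsilon_u,\qquad Z:=U+\epsilon_z,\qquad D:=f(U,\epsilon_d),\\
Y&:=g(D)+\gamma^\top U+h(\epsilon_z)+r(U,D,\epsilon_z,\epsilon_y),
\end{aligned}\tag{2}
$$
where $\mathbb E[r(u,d,e,\epsilon_y)]=0$ for all $(u,d,e)$. The measurable functions $f,h,r$ and all noise laws are unknown. The treatment takes values in a Euclidean space and may be discrete or continuous.

We allow $U,Z\in\mathbb R^q$, with dependence among the coordinates of $U$ and among those of $\epsilon_z$. The main case is $q=1$. An unknown loading $\alpha_z\neq0$, or a loading matrix of full column rank, is absorbed into $U$.

The term $h$ permits dependence between the proxy and outcome shocks, as well as a linear edge $Z\to Y$. The term $r$ permits heteroskedasticity and random coefficients.

The function $g$ lies in a given linear space $\mathcal F$ that contains the constants and may be infinite-dimensional. We speak of a *linear response* when $D$ is scalar and $\mathcal F$ consists of the affine functions. In that case $\beta$ is the slope of $g$.

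**Assumption 1.** The variables $U$, $\epsilon_z$, $h(\epsilon_z)$, $Y$, and $m(D)$ for $m\in\mathcal F$, are integrable.

Model (2) implies
$$\epsilon_z\perp(U,D),\qquad \mathbb E[Y\mid U,D,\epsilon_z]=g(D)+\gamma^\top U+h(\epsilon_z). \tag{3}$$
Conversely, any joint law satisfying (3) comes from an SCM (2), by drawing $D$ and $Y$ from their conditional laws.

We have $\mathbb E[Y\mid do(D=d)]=g(d)+\text{const}$. We therefore call the effect *identifiable* if $\tilde g(D)-g(D)$ is almost surely constant for every SCM (2) that satisfies Assumption 1 and has the same observed law. The further conditions in our identification results concern the true SCM only.

**Assumption 2.** At least one of the following holds:

- (a) $\mathbb E e^{\tau|U|}<\infty$ for some $\tau>0$.
- (b) For almost every $d$, the characteristic function of $Z$ given $D=d$ has no zeros.

Condition (a) is the moment condition of Kivva et al. (2023). Condition (b) admits heavy tails.

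**Definition.** The pair $(U,D)$ is *reversible* if $c^\top U-m(D)\perp D$ for some $c\in\mathbb R^q$ and some $m\in\mathcal F$ with $m(D)$ nonconstant.

For $q=1$ we may take $c=1$. Reversibility then says that $U=m(D)+W$ with $W\perp D$, so that the confounder has the law of a mediator with additive noise. For binary $D$, it says that the laws of $U$ in the two groups are nonzero translates of each other.

**Theorem 1.** *Let $S=(D_1,D_2,Z_1+Z_2)$. Under Assumption 1,*
$$\mathbb E\big[\,Y_1-Y_2-\big(g(D_1)-g(D_2)\big)-\gamma^\top(Z_1-Z_2)\ \big|\ S\,\big]=0. \tag{4}$$
*Suppose also that Assumption 2 holds and $(U,D)$ is not reversible. Then every solution $(\tilde g,\tilde\gamma)\in\mathcal F\times\mathbb R^q$ of (4) has $\tilde g(D)-g(D)$ constant. In particular, the effect is identifiable.*

Equation (4) holds because exchanging the proxy noises of the two units leaves $S$ unchanged and reverses the sign of the mean residual. Assumption 2 cannot simply be dropped; see the remark after the proof of Theorem 4.

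**Corollary 1.** *Let $q=1$, let the response be linear, and let $D=\alpha_dU+\epsilon_d$ with $\epsilon_d$ nonconstant. Under Assumption 1 alone, (4) determines $\beta$ unless $\alpha_d\neq0$ and both $U$ and $\epsilon_d$ are nondegenerate Gaussian. In that case $\beta$ is not identifiable in model (2).*

This contains the identification of $\beta$ recalled in Section 2.1. It needs neither higher moments nor independent outcome noise, and it rules out competing SCMs with any treatment mechanism. The next corollary needs no non-Gaussianity of any noise.

**Corollary 2.** *Suppose Assumption 1 holds and $\mathbb Ee^{\tau|U|}<\infty$ for all $\tau>0$. Suppose that every nonconstant $m(D)$, $m\in\mathcal F$, is bounded and satisfies $\mathrm{Var}(m(D)\mid U)\ge v_m$ almost surely for some $v_m>0$. Then the effect is identifiable.*

The condition on $\mathcal F$ holds for a linear response when $D$ is bounded and $\mathrm{Var}(D\mid U)\geq v>0$. It holds for an unrestricted response when $D$ takes finitely many values with propensities bounded away from zero.

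We now turn (4) into an estimator, for $q=1$ and a linear response. Let $\Phi_X(s,t)=\mathbb E[Xe^{i(sD+tZ)}]$, with $\Phi_1$ corresponding to $X=1$. For $\omega=(s_1,s_2,t)\in\mathbb R^3$, define the *paired cross moment*
$$\Gamma_X(\omega)=\mathbb E[(X_1-X_2)e^{i\omega^\top S}]=\Phi_X(s_1,t)\Phi_1(s_2,t)-\Phi_1(s_1,t)\Phi_X(s_2,t). \tag{5}$$
By uniqueness of Fourier transforms, (4) is equivalent to $\Gamma_Y=\beta\Gamma_D+\gamma\Gamma_Z$.

Let $\|\cdot\|$ be the norm of the real inner product $\mathrm{Re}\int F\bar G\,d\nu$, where $\nu$ is the standard Gaussian measure on $\mathbb R^3$. Define the *instrument strength*
$$\kappa=\min_{c\in\mathbb R}\|\Gamma_D-c\,\Gamma_Z\|.$$
Then $\kappa>0$ exactly when (4) determines $\beta$.

> **Algorithm 1 (Paired Cross-Moment).** Input: $n$ independent observations and a bound $B$ on $|\beta|$ and $|\gamma|$.
> 1. For $X\in\{D,Z,Y\}$, form $\hat\Gamma_X$ by putting sample averages into the right side of (5).
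> 2. Let $(\hat\beta,\hat\gamma)$ be the least-norm minimizer of $\|\hat\Gamma_Y-b\hat\Gamma_D-c\hat\Gamma_Z\|$ over $(b,c)\in[-B,B]^2$.
> 3. Return $\hat\beta$.

Step 2 is a convex quadratic problem in two variables. No moment order has to be selected.

### 3.1 Impossibility Result

For a scalar proxy, the condition of Theorem 1 is necessary.

**Theorem 2.** *Let $q=1$ and let Assumption 1 hold. If $U-m(D)\perp D$ with $m\in\mathcal F$, then for every $\lambda\in\mathbb R$ some SCM (2) with response $g+\lambda m$ has the same observed law. Hence, under Assumptions 1 and 2, the effect is identifiable if and only if $(U,D)$ is not reversible.*

For a linear response, the set of effects compatible with the data is thus one point or the whole line.

The competing SCMs in the proof make the confounder a function of $D$, but the ambiguity also arises under overlap. Let $D$ be binary and $U=D+W$, where $W$ and $\epsilon_z$ are standard Laplace and $D,W,\epsilon_z$ are independent. The outcomes $Y=U$ and $Y=D+\epsilon_z$ give the same observed law, with effects $0$ and $1$. The propensities are bounded away from zero. So in Corollary 2, "all $\tau$" cannot be weakened to "some $\tau$".

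### 3.2 Optimal Estimation Error

Fix $B\ge10$. Let $\mathcal P$ be the class of SCMs (2) that satisfy Assumption 1, have $q=1$ and a linear response, and obey $|\beta|,|\gamma|\le B$ and $\mathbb ED^2,\mathbb EZ^2,\mathbb EY^2\le B^2$. The minimax risk of a class is $\inf_{\tilde\beta}\sup\mathbb E|\tilde\beta-\beta|$, where the infimum is over all estimators based on $n$ observations.

**Theorem 3.** *For every SCM in $\mathcal P$ with $\kappa>0$, Algorithm 1 satisfies*
$$\mathbb E|\hat\beta-\beta|\le\frac{8B(1+2B)}{\kappa\sqrt n}.$$
*There is $\kappa^*>0$ such that, for $0<\kappa_0\le\kappa^*$, the minimax risk over $\mathcal P\cap\{\kappa\ge\kappa_0\}$ has order $\min\{1,1/(\kappa_0\sqrt n)\}$, with constants depending only on $B$. The lower bound already holds over the linear SCMs (1) in this class.*

At a given strength, passing from (1) to (2) therefore costs only a constant factor in minimax risk. In the setting of Corollary 2, the same estimator is uniformly consistent with no assumption on $\kappa$.

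**Theorem 4.** *Let $1<p\le\infty$ and $0<v<1/4$. Consider the SCMs in $\mathcal P$ with $D\in[0,1]$, $\mathrm{Var}(D\mid U)\ge v$, and $\mathbb Ee^{|U|^p}\le2$ (read as $|U|\le1$ if $p=\infty$). As $n\to\infty$, the minimax risk has order*
$$\left(\frac{\log\log n}{\log n}\right)^{1-1/p},$$
*with constants depending only on $p,v,B$. Algorithm 1 attains this rate without knowing $p$ or $v$. The lower bound holds for binary $D$.*

### 3.3 One Proxy for Several Confounders

Now let a scalar proxy mix further latent variables $\xi_1,\dots,\xi_l$:
$$
\begin{aligned}
Z&:=U+\textstyle\sum_j\xi_j,\qquad D:=\alpha U+\sum_j\rho_j\xi_j+A,\qquad A:=f(U,\epsilon_d),\\
Y&:=\beta D+\gamma U+\textstyle\sum_jh_j(\xi_j)+r(U,D,\xi,\epsilon_y).
\end{aligned}\tag{6}
$$
Here $U,\xi_1,\dots,\xi_l,\epsilon_d,\epsilon_y$ are independent, and $r$ is centered as in (2). The variables $U,\xi_j,A,h_j(\xi_j),Y$ are integrable. The finite number $l$ and all coefficients and functions are unknown.

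**Theorem 5.** *The effect $\beta$ is identifiable among all SCMs (6) if the true SCM satisfies either of the following:*

1. *$A\perp U$, and $A$ is neither Gaussian nor constant.*
2. *$A$ is bounded, $\mathrm{Var}(A\mid U)\ge v>0$, and $\mathbb Ee^{\tau|U|}<\infty$ for all $\tau>0$.*

Part 1 covers both proxy graphs of Tramontano et al. (2025), with or without the edge $Z\to D$, whenever all confounders have nonzero loadings on $Z$. To see this, take $U=0$ and $A=\epsilon_d$, and let the $\xi_j$ be the rescaled confounders and the proxy noise.

## 4 Related work

**Linear non-Gaussian models.** Salehkaleybar et al. (2020) and Tramontano et al. (2024) identify effects through overcomplete independent component analysis. This already handles part 1 of Theorem 5 within the class of fully linear non-Gaussian SCMs. Tramontano et al. (2025) show that finitely many cumulants suffice generically. Theorem 5 uses the whole distribution, and in return allows nonlinear $h_j$, dependent outcome noise and nonlinear assignment. Shuai et al. (2023) use non-Gaussian treatment noise with a Gaussian confounder. Kivva et al. (2025) compare moments across environments, much as formula (7) below compares treatment groups.

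**Errors in variables.** Identification by higher moments goes back to Geary (1942), and the Gaussian exception to Reiersøl (1950). Schennach and Hu (2013) treat nonlinear regression with independent errors.

Closest to our model is the work that builds instruments from the regressors themselves. Lewbel (1997, 2012) uses higher moments and heteroskedasticity, Ben-Moshe et al. (2017) use covariates that enter the outcome equation, and Miles et al. (2024) use functions of correctly measured variables. These papers give sufficient rank or relevance conditions, and low-order consequences of (4) are moment equations of their type. To our knowledge, the paired equation, the exact criterion, Corollary 2 and the minimax rates are new.

**Other single-proxy methods.** Vollmer et al. (2026) allow a nonparametric outcome equation but assume a known error mechanism. Park et al. (2024) assume that the proxy is independent of treatment given the untreated outcome. Xu and Gretton (2023) assume a deterministic outcome, and Bodik and Thams (2026) rely on extreme observations. These assumptions are not comparable with ours.

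**Techniques.** Pairwise differencing is a familiar device (Honoré and Powell, 2005), usually applied to units with similar covariates. Turning a constant regression into a differential equation for characteristic functions is classical, as is eliminating terms by finite differences (Kagan et al., 1973). Reversibility is the existence of a backward additive noise model in the sense of Hoyer et al. (2008). The lower bound in Theorem 3 perturbs the equivalent Gaussian models of Kivva et al. (2023). The one in Theorem 4 uses moment matching, as in Cai and Low (2011).

## 5 Example: A Binary Treatment

Let $q=1$ and $D\in\{0,1\}$, and put $R=Y-\beta D-\gamma Z$. By (3), the ratio $\mathbb E[Re^{itZ}\mid D]/\mathbb E[e^{itZ}\mid D]$ is the same in both groups for small $t$. Write $\Delta$ for the treated-minus-control difference. When the moments exist, differentiating at zero gives
$$\beta=\Delta\mathbb E[Y]-\gamma\,\Delta\mathbb E[Z],\qquad \Delta\,\mathrm{cum}(Y,Z,\dots,Z)=\gamma\,\Delta\,\mathrm{cum}(Z,Z,\dots,Z), \tag{7}$$
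for cumulants of any order at least two. DiD is the first equation with $\gamma$ set to one.

Take $D=\mathbf 1\{U+\epsilon_d>0\}$ and $Y=\beta D+\gamma U+\epsilon_y$, with all four noises standard Gaussian. Gaussian integration by parts gives $\sigma:=\mathrm{Cov}(D,Z)=1/(2\sqrt\pi)$ and $\mathrm{cum}(Z,Z,Z,D)=-\sigma/2$. Direct calculation gives $\mathrm{cum}(D,D,D,Z)=-\sigma/2$ and $\mathrm{cum}(Z,Z,D)=0$.

On centered variables, the algorithm of Kivva et al. (2023), whose assumptions fail here, thus stops at order four with ratio one. The population outputs are as follows.

| Method | Output |
|---|---|
| DiD | $\beta+4\sigma(\gamma-1)\approx\beta+1.13(\gamma-1)$ |
| Cross-Moment | $\beta+\gamma(1-\sigma)/(\sigma-1/4)\approx\beta+22.4\gamma$ |
| Paired Cross-Moment | $\beta$, by Corollary 2 |

## 6 Conclusion

One proxy identifies a causal effect without a model for treatment assignment and without independent outcome noise. For a scalar proxy and under Assumption 2, reversibility is the only obstruction, and joint Gaussianity of $(U,D)$ is the form it takes in linear SCMs. The resulting estimator is rate-optimal in both regimes we considered. We still assume that $U$ enters the mean outcome linearly and does not modify the mean effect. For vector proxies and for model (6), our conditions are only shown to be sufficient.

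## Appendix A: Technical Proofs

We use three classical facts.

**(F1) Fréchet and Marcinkiewicz** (Kagan et al., 1973, Ch. 1). Suppose that, for some $N$, the $N$-th difference of $\log\varphi_X$ vanishes near zero for all small step sizes. Then $X$ is Gaussian or constant. Also, $|\varphi_X|=1$ near zero only if $X$ is constant.

**(F2) Le Cam** (Tsybakov, 2009, Ch. 2). Suppose two SCMs have effects $\beta,\beta'$, and their observed laws have $\chi^2$-divergence or total variation distance at most $1/(2n)$. Then every estimator based on $n$ observations has expected absolute error at least $|\beta-\beta'|/4$ under one of them.

**(F3) Bernstein** (Boas, 1954, Ch. 11). If the characteristic function of a density $w$ vanishes outside $[-1,1]$, then $\|w^{(j)}\|_{L^1}\le1$ for all $j$.

### Proof of Theorem 1

*The moment equation.* Let $R=Y-g(D)-\gamma^\top Z$ and $\bar h(e)=h(e)-\gamma^\top e$. By (3), $\mathbb E[R\mid U,D,\epsilon_z]=\bar h(\epsilon_z)$. Hence
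$$\mathbb E[R_1-R_2\mid S]=\mathbb E[\bar h(\epsilon_{z,1})-\bar h(\epsilon_{z,2})\mid S].$$
The two proxy noises are i.i.d. and independent of $(U_1,D_1,U_2,D_2)$. Exchanging them preserves the joint law and fixes $S$. The right side therefore equals its own negative, which proves (4).

*Local independence.* Let $(\tilde g,\tilde\gamma)$ be any solution of (4). Put
$$m=\tilde g-g,\qquad c=\gamma-\tilde\gamma,\qquad V=c^\top Z-m(D),\qquad W=c^\top U-m(D).$$
Subtracting the two equations gives $\mathbb E[V_1-V_2\mid S]=0$.

For bounded measurable $b$, the function $a(t)=\mathbb E[b(D)e^{itV}]$ is continuously differentiable. The variable $b(D_1)e^{it(V_1+V_2)}$ is a bounded function of $S$, so
$$0=i\,\mathbb E\big[(V_1-V_2)b(D_1)e^{it(V_1+V_2)}\big]=a'(t)\varphi_V(t)-a(t)\varphi_V'(t).$$
Let $I$ be the largest open interval around zero on which $\varphi_V\neq0$. Then $a/\varphi_V$ is constant on $I$, with value $\mathbb E[b(D)]$.

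Now $V=W+c^\top\epsilon_z$, where the second term is independent of $(W,D)$. Its characteristic function is a factor of $\varphi_V$ and can be cancelled on $I$. Thus
$$\mathbb E[b(D)e^{itX}]=\mathbb E[b(D)]\,\varphi_X(t)\qquad\text{for } t\in I,\ X\in\{V,W\}. \tag{8}$$
So far only Assumption 1 has been used.

*Independence.* Apply (8) at rational $t$ and use continuity. For almost every $d$, the characteristic functions of $V$ and $W$ given $D=d$ agree on $I$ with $\varphi_V$ and $\varphi_W$.

Under Assumption 2(a), the law of $W$ given $D=d$ has an exponential moment for almost every $d$. The conditional characteristic functions are then real-analytic on $\mathbb R$. They agree with each other on $I$, hence everywhere, and so $W\perp D$.

Under Assumption 2(b), the conditional characteristic functions of $V$ have no zeros. A finite endpoint of $I$ would be such a zero. Hence $I=\mathbb R$, and again $W\perp D$.

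Since $(U,D)$ is not reversible, $m(D)$ is constant. Finally, (4) involves only the observed law, so the parameters of every competing SCM solve it. ∎

### Proof of Corollary 1

Suppose (4) has a solution whose slope differs from $\beta$. Write $\alpha=\alpha_d$. After rescaling, (8) holds near zero for $W=cU-D$ and some real $c$. Taking $b(D)=e^{isD}$ gives, near the origin,
$$\varphi_U\big(\alpha s+(c-\alpha)t\big)\,\varphi_{\epsilon_d}(s-t)=\varphi_D(s)\,\varphi_W(t). \tag{9}$$

If $c=0$ or $U$ is constant, setting $s=t$ gives $|\varphi_D|=1$ near zero. If $\alpha(c-\alpha)=0$, the factors coming from $U$ cancel in (9), and $s=t$ gives $|\varphi_{\epsilon_d}|=1$ near zero. Both conclusions contradict the assumption that $\epsilon_d$ is nonconstant.

Hence $\alpha\ne0$, $U$ is nonconstant, and the four linear forms in (9) are pairwise nonproportional. Take logarithms, and then take finite differences along the kernels of any three of the forms. This shows that the third differences of the remaining term vanish near zero. By (F1), both $U$ and $\epsilon_d$ are Gaussian.

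In the exceptional case, $U-\lambda D\perp D$ for $\lambda=\mathrm{Cov}(U,D)/\mathrm{Var}(D)\ne0$, and Theorem 2 applies. ∎

### Proof of Corollary 2

By Theorem 1 it suffices to exclude reversibility. Suppose $c^\top U=m(D)+W$ with $W\perp D$ and $m(D)$ nonconstant. Let $P_\tau$ have density proportional to $e^{\tau c^\top U}$ with respect to the true law.

This reweighting preserves the law of $D$ given $U$, so $\mathrm{Var}_\tau(m(D))\ge v_m$ for all $\tau$. By independence, it reweights the law of $m(D)$ in proportion to $e^{\tau m(D)}$. As $\tau\to\infty$, that law concentrates at the essential supremum of the bounded variable $m(D)$. Its variance tends to zero, a contradiction. ∎

### Proof of Theorem 2

Let $W=U-m(D)$. The variables $D,W,\epsilon_z$ are mutually independent. Put $\tilde U=m(D)$ and $\tilde\epsilon_z=W+\epsilon_z$. Then $Z=\tilde U+\tilde\epsilon_z$ and $\tilde\epsilon_z\perp(\tilde U,D)$.

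Define $\tilde h(\tilde\epsilon_z)=\mathbb E[\gamma W+h(\epsilon_z)\mid\tilde\epsilon_z]$. For every $\lambda$, (3) gives
$$\mathbb E[Y\mid\tilde U,D,\tilde\epsilon_z]=g(D)+\gamma m(D)+\tilde h(\tilde\epsilon_z)=(g+\lambda m)(D)+(\gamma-\lambda)\tilde U+\tilde h(\tilde\epsilon_z).$$
So the same $(Z,D,Y)$ satisfies (3) and Assumption 1 with response $g+\lambda m$. The equivalence follows by combining this with Theorem 1. ∎

### Proof of Theorem 3

*Upper bound.* Fix $X\in\{D,Z,Y\}$. At each point, the root mean square errors of $\hat\Phi_X$ and $\hat\Phi_1$ are at most $B/\sqrt n$ and $1/\sqrt n$. Also $|\hat\Phi_1|\le1$ and $|\Phi_X|\le B$. The error in each product in (5) has the form $(\hat\Phi_X-\Phi_X)\hat\Phi_1+\Phi_X(\hat\Phi_1-\Phi_1)$. Hence $\mathbb E\|\hat\Gamma_X-\Gamma_X\|\le4B/\sqrt n$. Set
$$\eta=\|\hat\Gamma_Y-\Gamma_Y\|+B\|\hat\Gamma_D-\Gamma_D\|+B\|\hat\Gamma_Z-\Gamma_Z\|,$$
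so that $\mathbb E\eta\le4B(1+2B)/\sqrt n$.

The empirical and population objectives differ by at most $\eta$ on $[-B,B]^2$. The population objective vanishes at $(\beta,\gamma)$. Therefore
$$\kappa|\hat\beta-\beta|\le\|(\hat\beta-\beta)\Gamma_D+(\hat\gamma-\gamma)\Gamma_Z\|\le2\eta. \tag{10}$$
Together with $|\hat\beta-\beta|\le2B$, this proves the upper bounds.

*Lower bound: the models.* For $\theta\in[1,2]$, take (1) with
$$\alpha_z=1,\qquad\alpha_d=1/\theta,\qquad\beta_\theta=-1/(2\theta-1),\qquad\gamma_\theta=-2\beta_\theta.$$
Let $\epsilon_u,\epsilon_z,\epsilon_d,\epsilon_y$ be centered Gaussian with variances $\theta$, $3-\theta$, $2-1/\theta$ and $3-\gamma_\theta$. For every $\theta$, the vector $(Z,D,Y)$ has variances $3,2,3$, with $\mathrm{Cov}(Z,D)=\mathrm{Cov}(Z,Y)=1$ and $\mathrm{Cov}(D,Y)=0$. Call this nondegenerate Gaussian law $P_0$.

Multiply the density of $U$ by $1+a(\cos u-e^{-\theta/2})$, where $0<a\le1/4$. This factor lies in $[1/2,3/2]$, and the result is a linear SCM in $\mathcal P$. Denote its observed law by $P_{\theta,a}$.

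In the Gaussian model, $U$ given the observation $x$ is $N(w_\theta^\top x,v_\theta)$, with $w_\theta,v_\theta$ smooth in $\theta$. Hence
$$\frac{dP_{\theta,a}}{dP_0}(x)=1+a\big(e^{-v_\theta/2}\cos(w_\theta^\top x)-e^{-\theta/2}\big).$$
This ratio is at least $1/2$, and its derivative in $\theta$ is bounded by $Ca(1+|x|)$. It follows that
$$\chi^2(P_{\theta,a},P_{\theta',a})\le C'a^2(\theta-\theta')^2. \tag{11}$$

*Lower bound: their strength.* We have
$$\varphi_U(x)=e^{-\theta x^2/2}\big[1+ae^{-\theta/2}(\cosh\theta x-1)\big],\qquad \Phi_1(s,t)=\varphi_U(s/\theta+t)\varphi_{\epsilon_d}(s)\varphi_{\epsilon_z}(t).$$
Also $\Phi_D=-i\partial_s\Phi_1$ and $\Phi_Z=-i\partial_t\Phi_1$. Each $\Gamma_X$ is a quadratic polynomial in $a$, whose coefficients in $L^2(\nu)$ depend continuously on $\theta$.

Let $\Pi(\omega)>0$ be the value of $\Phi_1(s_1,t)\Phi_1(s_2,t)$ at $a=0$. Substitution in (5) gives, in norm and uniformly in $\theta$,
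$$
\begin{aligned}
\Gamma_D&=2i\,\Pi\,(s_1-s_2)+O(a),\\
\Gamma_Z-\tfrac12\Gamma_D&=-ia\,\Pi\,(\theta-\tfrac12)e^{-\theta/2}\big[\sinh(s_1+\theta t)-\sinh(s_2+\theta t)\big]+O(a^2).
\end{aligned}
$$
The two leading functions are linearly independent for every $\theta\in[1,2]$. By compactness, the Gram determinant of $(\Gamma_D,\Gamma_Z)$ is at least a constant times $a^2$ for small $a$. This determinant equals $\kappa^2\|\Gamma_Z\|^2$, and $\|\Gamma_Z\|\le 5$. So $\kappa\ge c_0a$ for all $a\le a_0$, with absolute constants $c_0,a_0>0$.

Set $\kappa^*=c_0a_0$ and $a=\kappa_0/c_0$. Choose $|\theta-\theta'|=\min\{1,(2C'na^2)^{-1/2}\}$. Since $|\beta_\theta-\beta_{\theta'}|\ge\frac29|\theta-\theta'|$, (11) and (F2) finish the proof. ∎

### Proof of Theorem 4

Put $\vartheta=1-1/p$. Constants below depend only on $p,v,B$. Let $Q=[-1/B,1/B]^3$, and let $\|\cdot\|_Q$ be the $L^2$ norm for the uniform probability on $Q$.

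**Lemma.** *Let $G$ be entire on $\mathbb C^3$, and let $M(R)$ be its maximum modulus on the polydisc of radius $R$. For $T\ge1$ and integers $k\ge1$,*
$$M(T)\le k^3(3BT)^k\|G\|_Q+4k^32^{-k}M(6T).$$

*Proof.* Let $P$ be the Taylor polynomial of $G$ of total degree below $k$. By Cauchy's estimate, the homogeneous part of $G$ of degree $j$ is at most $M(6T)(R/6T)^j$ on the polydisc of radius $R$. So $|G-P|\le2\cdot6^{-k}M(6T)$ on the polydisc of radius $T$, and $|G-P|\le2(6BT)^{-k}M(6T)$ on $Q$.

By Laplace's integral, the Legendre polynomials satisfy $|L_j(z)|\le(|z|+|z^2-1|^{1/2})^j\le(3BT)^j$ for $|z|\le BT$. Expand $P$ in the orthonormal basis $\prod_{i=1}^3\sqrt{2j_i+1}\,L_{j_i}(B\omega_i)$, where $j_1+j_2+j_3<k$. Since $\sum_{j<k}(2j+1)=k^2$, Cauchy–Schwarz gives $|P|\le k^3(3BT)^k\|P\|_Q$ on the polydisc of radius $T$. Combining the three bounds proves the lemma. ∎

*Upper bound.* Put $\delta=\hat\beta-\beta$ and $c=\hat\gamma-\gamma$, so that $|\delta|,|c|\le2B$. By (10) and Markov's inequality, $\|\delta\Gamma_D+c\Gamma_Z\|\le n^{-1/4}$ outside an event of probability $Cn^{-1/4}$. That event contributes $O(n^{-1/4})$ to the risk. It remains to bound $|\delta|$ for fixed numbers $\delta,c$ satisfying these inequalities.

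Define the entire function
$$G(\omega)=\mathbb E\Big[\big(\delta(D_1-D_2)+c(U_1-U_2)\big)e^{i(s_1D_1+s_2D_2+t(U_1+U_2))}\Big].$$
For real $\omega$ we have $\delta\Gamma_D+c\Gamma_Z=G\,\varphi_{\epsilon_z}(t)^2$, because the term containing $\epsilon_{z,1}-\epsilon_{z,2}$ vanishes by symmetry. Since $\mathrm{Var}(\epsilon_z)\le B^2$, we have $|\varphi_{\epsilon_z}(t)|\ge1/2$ for $|t|\le1/B$. Thus $\|G\|_Q\le Cn^{-1/4}$.

The inequality $R|u|\le|u|^p+R^{1/\vartheta}$, or $|U|\le 1$ when $p=\infty$, gives $M(R)\le\exp(CR^{1/\vartheta})$ for $R\ge1$.

Take $k=\lfloor\log n/(8\log\log n)\rfloor$, so that $k^k\le n^{1/8}$. Take $T=c_1k^\vartheta$, with $c_1>0$ so small that, for large $n$,
$$3BT\le k,\qquad M(6T)\le2^{k/2},\qquad e^{2T}\le2^{k/4}.$$
The lemma then gives, for large $n$,
$$e^{2T}M(T)\le Ck^32^{k/4}n^{-1/8}+4k^32^{-k/4}\le1/T.$$

Let a subscript $\tau$ denote reweighting in proportion to $e^{\tau U}$. Differentiating $G$ gives
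$$\partial_{s_1}G(0,0,-i\tau)=i\,(\mathbb Ee^{\tau U})^2\big[\delta\,\mathrm{Var}_\tau(D)+c\,\mathrm{Cov}_\tau(D,U)\big].$$
For $0\le\tau\le T$, Cauchy's estimate bounds the modulus of the left side by $M(T)$. Jensen's inequality gives $|\mathbb EU|\le1$ and $\mathbb Ee^{\tau U}\ge e^{-T}$. Moreover, $\mathrm{Cov}_\tau(D,U)=\frac{d}{d\tau}\mathbb E_\tau D$. Therefore
$$\Big|\delta\,\mathrm{Var}_\tau(D)+c\,\frac d{d\tau}\mathbb E_\tau D\Big|\le\frac1T\qquad(0\le\tau\le T).$$

Integrate over $[0,T]$, using $\mathrm{Var}_\tau(D)\ge v$ and $\mathbb E_\tau D\in[0,1]$. This yields $|\delta|vT\le2B+1$, which is the claimed rate.

*Lower bound, step 1: comparable laws whose moments mimic a shift.* Fix $\Lambda>1$ with $\Lambda^2/(1+\Lambda^2)^2\ge v$. Fix an integer $J\ge2$ with
$$4e(J+1)\Lambda^{1-J}\le\Lambda^{-1}-\Lambda^{-2}.$$
For an integer $k\ge1$ let $\ell=Jk$. Let $\pi_0(j)\propto\Lambda^{-|j|}$ be a probability on $\{-\ell,\dots,\ell\}$. Let $\pi$ be its cyclic shift, so $\pi(j)=\pi_0(j-1)$ for $j>-\ell$ and $\pi(-\ell)=\pi_0(\ell)$. Then $\pi/\pi_0\in[\Lambda^{-1},\Lambda]$.

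Let $b_0,\dots,b_k$ be the Lagrange basis polynomials for the nodes $0,\dots,k$, and set $b_j=0$ for other $j$. Define
$$\pi_1(j)=\pi(j)+\pi_0(\ell)\big(b_j(\ell+1)-b_j(-\ell)\big).$$
For every polynomial $P$ of degree at most $k$, interpolation gives
$$\sum_j\pi_1(j)P(j)=\sum_j\pi_0(j)P(j+1). \tag{12}$$

For $x\in\{\ell+1,-\ell\}$ and $0\le j\le k$,
$$|b_j(x)|\le\frac{(\ell+k)^k}{j!\,(k-j)!}\le(2e(J+1))^k.$$
Hence $|\pi_1-\pi|/\pi_0\le2[2e(J+1)\Lambda^{1-J}]^k\le\Lambda^{-1}-\Lambda^{-2}$. So $\pi_1/\pi_0\in[\Lambda^{-2},\Lambda^2]$, and $\pi_1$ is a probability by (12).

*Step 2: two SCMs.* Let $\lambda=c_2\ell^{-\vartheta}$, with $c_2>0$ small. Let $D$ be Bernoulli$(1/2)$, and let $U/\lambda$ have law $\pi_d$ given $D=d$. The choice of $\Lambda$ ensures $\mathrm{Var}(D\mid U)\ge v$.

For finite $p$ and $|j|\le\ell$ we have $|\lambda j|^p\le c_2^p|j|$, so
$$\mathbb Ee^{|U|^p}\le1+\Lambda^2\sum_{j\in\mathbb Z}\Lambda^{-|j|}\big(e^{c_2^p|j|}-1\big)\le2$$
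for small $c_2$, uniformly in $k$. For $p=\infty$ we have $|U|\le c_2$.

Let $N/\lambda$ have law $\pi_0$. Let $\zeta,\zeta'$ have density $w(x)\propto(\sin(x/4)/x)^4$, which is centered, has variance $12$, and satisfies (F3). Take $(U,D),N,\zeta,\zeta'$ independent. Set $\epsilon_z=N+\zeta$ and $Z=U+\epsilon_z$, and consider the two outcomes
$$Y=U+\zeta'\qquad\text{and}\qquad Y=\lambda D+N+\zeta'. \tag{13}$$
The first satisfies (3) with $(\beta,\gamma)=(0,1)$ and $h=0$. The second does so with $(\beta,\gamma)=(\lambda,0)$ and $h(\epsilon_z)=\mathbb E[N\mid\epsilon_z]$. For small $c_2$ we have $\mathbb EU^2,\mathbb EN^2\le1$, so both SCMs belong to the class.

*Step 3: their distance.* Put $W=U-\lambda D$. Given $D=d$, the vector $(Z-\lambda d,Y-\lambda d)$ equals $X+(\zeta,\zeta')$. Here $X=(W+N,W)$ in the first SCM and $X=(W+N,N)$ in the second.

Given $D=d$, the variables $W$ and $N$ are independent, and by (12) they have equal moments up to order $k$. The two versions of $X$ therefore have equal mixed moments up to total degree $k$. Both satisfy $|X|_1\le R:=3\lambda(\ell+1)$.

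Expand $(w\otimes w)(x-X)$ to degree $k$ in $X$. By (F3), the remainder has $L^1$ norm at most $R^{k+1}/(k+1)!$. The polynomial terms have equal expectations in the two SCMs. If $c_2\le1/(3eJ)$, the total variation distance is thus at most
$$\frac{R^{k+1}}{(k+1)!}\le(3eJ\lambda)^{k+1}\le k^{-\vartheta k}.$$

For $k=\lceil2\log n/(\vartheta\log\log n)\rceil$ and large $n$, this is below $1/(2n)$. By (F2), the minimax risk is at least $\lambda/4$, which has the claimed order. ∎

**Remark (Assumption 2 cannot be dropped from Theorem 1).** Use (13) with $\lambda=1$ and $U=D+W$. Let $N$ have density $w$, and let $W$ have density $(1+d\cos3x)\,w(x)$ given $D=d$. These two conditional laws are distinct and centered, so $(U,D)$ is not reversible.

Their characteristic functions agree with $\varphi_N$ on $[-2,2]$, while that of $(\zeta,\zeta')$ vanishes outside $[-1,1]^2$. The two SCMs therefore have the same observed law, with effects $0$ and $1$.

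### Proof of Theorem 5

Call a function near the origin a *ridge sum* if it is a finite sum of terms $H_j(t+\varrho_js)$ with real $\varrho_j$. Near the origin, put $\mu_X=\Phi_X/\Phi_1$.

In (6) we have $sD+tZ=sA+(t+\alpha s)U+\sum_j(t+\rho_js)\xi_j$. By independence, $\mu_{b(\xi_j)}$ is a function of $t+\rho_js$ for every integrable $b(\xi_j)$. Hence $\mu_{Y-\beta D-\gamma Z}$ is a ridge sum in every SCM (6).

Suppose a competing SCM has parameters $\beta+\delta$ and $\gamma+c$, with $\delta\neq0$. By subtraction, $\mu_{\delta D+cZ}$ is a ridge sum. Removing the contributions of the true $\xi_j$ shows that $\mu_{\delta A+c'U}$ is one too, where $c'=\delta\alpha+c$.

Let $K(s,t)=\log\mathbb Ee^{i(sA+tU)}$, which is $C^1$ near the origin. Substituting $t\mapsto t-\alpha s$ gives
$$(\partial_s-\varrho_0\partial_t)K=\sum_{j=1}^NH_j(t+\varrho_js),\qquad\varrho_0=-c'/\delta,$$
for some $N$, $H_j$ and $\varrho_j$.

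Define the commuting operators $\Delta_{\varrho,\tau}F(s,t)=F(s+\tau,t-\varrho\tau)-F(s,t)$. The operator $\Delta_{\varrho_j,\tau}$ annihilates the $j$-th term on the right. Also
$$\Delta_{\varrho_0,\tau}K(s,t)=\int_0^\tau\big[(\partial_s-\varrho_0\partial_t)K\big](s+x,t-\varrho_0x)\,dx.$$
Consequently, for all small $s,t,\tau$,
$$\prod_{j=0}^N\Delta_{\varrho_j,\tau}K(s,t)=0. \tag{14}$$

*Case 1.* Here $K=\log\varphi_A(s)+\log\varphi_U(t)$. Applying $\Delta_{0,\tau}$ to (14) removes the second term. It leaves the statement that the $(N+2)$-th differences of $\log\varphi_A$ vanish near zero. By (F1), $A$ is Gaussian or constant, a contradiction.

*Case 2.* Here $K$ is holomorphic near the origin of $\mathbb C^2$, so (14) also holds for small complex $s,t,\tau$. Taking them imaginary shows that $F(s,t)=\log\mathbb Ee^{sA+tU}$ satisfies (14) for small real arguments. Since $F$ is real-analytic on $\mathbb R^2$, it satisfies (14) for all real $s,t,\tau$. So does $u=\partial_sF$.

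Let $|A|\le b$. The value $u(s,t)$ is the mean of $A$ after reweighting in proportion to $e^{sA+tU}$, so $|u|\le b$. By a diagonal argument, there are $T_i\to\infty$ such that
$$\bar u(s)=\lim_{i}\frac1{T_i}\int_0^{T_i}u(s,t)\,dt$$
exists for every integer $s$. These limits are unchanged by translations in $t$. Averaging (14) for $u$ with $\tau=1$ shows that the $(N+1)$-th difference of $\bar u$ vanishes. Thus $\bar u$ is a bounded polynomial sequence, and so it is constant.

On the other hand, $\partial_su(s,t)=\mathrm{Var}_{s,t}(A)$, and $\mathrm{Var}_{0,t}(A)\ge v$. For $s\in[0,1]$, the density of the $(s,t)$-reweighted law with respect to the $(0,t)$-reweighted law is at least $e^{-2b}$. Hence $\mathrm{Var}_{s,t}(A)\ge e^{-2b}v$ for all $t$. This gives $\bar u(1)-\bar u(0)\ge e^{-2b}v>0$, a contradiction. ∎
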